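# From approximation schemes to ε-optimization schemes: A short proof for 0/1 problems with non-negative costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A feasible solution is ε-optimal if it becomes exactly optimal after each cost coefficient is changed by at most an ε-fraction of its value. Orlin, Schulz, and Sengupta proved that a fully polynomial-time approximation scheme (FPTAS) for a 0/1 problem with non-negative costs yields a fully polynomial-time ε-optimization scheme, provided that the FPTAS still works after variables are fixed to zero or one. We give a simpler proof. The algorithm repeatedly commits to the most expensive uncommitted element of its current solution, and the analysis is a single chain of inequalities. Variables are only fixed to one.

For minimization problems with non-negative costs whose instances are closed under setting costs to zero, the same argument needs no fixing of variables at all. Such a problem has one kind of scheme if and only if it has the other.

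*Keywords:* Approximation schemes; Certified algorithms; Combinatorial optimization; Inverse optimization

## 1. Introduction

Our subject is a notion of near-optimality introduced by Orlin, Schulz, and Sengupta [9]. An instance of a *combinatorial optimization problem* consists of a ground set $N=\{1,\dots,n\}$, a non-empty family of *feasible* subsets of $N$, which is usually given implicitly, and rational costs $c_1,\dots,c_n\ge 0$. We write $c(A):=\sum_{j\in A}c_j$. Unless stated otherwise, the goal is to find a feasible set of minimum cost.

Let $0<\varepsilon<1$. A vector $d$ is an *ε-perturbation* of $c$ if $|d_j-c_j|\le\varepsilon c_j$ for all $j$. A feasible set is *ε-optimal* if it is optimal for some ε-perturbation of $c$. A *fully polynomial-time ε-optimization scheme* (FPTEOS) finds such a set in time polynomial in the input size and $1/\varepsilon$. This asks for more than an FPTAS delivers. An FPTAS may treat cheap elements carelessly when its solution also contains expensive ones, whereas an ε-optimal solution must be nearly right at every scale of cost.

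Besides algorithms for particular problems, which we do not revisit, the paper [9] contains a general theorem that closes this gap (Theorem 4.2 there): an FPTAS that also works after variables have been fixed can be converted into an FPTEOS. The proof sweeps through the ground set in classes of decreasing cost and fixes each variable to zero or one. We are not aware of another proof in the literature.

Essentially the same notion of optimality has since been studied under the name *certified algorithms*; see Makarychev and Makarychev [8], Angelidakis et al. [1], and Bumpus, Jansen, and Venne [2]. It is standard in that work to perturb only the elements of the solution, and to express optimality by an inequality like (2.1) below. That inequality also has the form of Ekeland's variational principle [3].

From [9] we retain the plan of fixing variables successively, keeping the best solution seen, and charging the error to one variable. Our change is to take the next variable from the *current solution* instead of from the ground set. The rule is reminiscent of Sahni's enumeration of a few items of an optimal knapsack [10], and of the fixing of part of an approximate solution in [1], where the instance is assumed to be stable.

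**Main results**

1. We prove the theorem of Orlin, Schulz, and Sengupta with a simpler algorithm and a shorter analysis. We assume non-negative costs and an FPTAS that works after variables are fixed to one; see Theorem 2.1. The maximization version has the same proof.

2. For minimization problems with non-negative costs, fixing variables can be replaced by setting their costs to zero, provided that this yields an instance of the same problem (Theorem 3.1). For these problems, an FPTAS exists if and only if an FPTEOS does (Corollary 3.2).

## 2. Converting an FPTAS into an FPTEOS

In this section, we present the algorithm and its analysis. A *completion* of $J\subseteq N$ is a feasible set that contains $J$. A completion $T$ is *δ-approximate* if
$$c(T\setminus J)\le(1+\delta)\,c(X\setminus J)\quad\text{for every completion } X \text{ of } J.$$
This is the definition of [9] in the special case in which no variable is fixed to zero. The hypothesis of [9] therefore supplies the subroutine required below.

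> Let $\delta:=\varepsilon/n$, $J:=\emptyset$, and $S:=\mathrm{COMPLETE}(J)$.
>
> **while** $S\ne J$ **do**
>
> &emsp;&emsp;add to $J$ a most expensive element of $S\setminus J$;
>
> &emsp;&emsp;$T:=\mathrm{COMPLETE}(J)$;
>
> &emsp;&emsp;**if** $c(T)<c(S)$, **then** $S:=T$.
>
> **return** $S$.

Fig. 1. Committing to one element at a time.

**Theorem 2.1.** *Let Π be a combinatorial minimization problem with non-negative costs. Suppose that a subroutine* COMPLETE *returns a δ-approximate completion of any set that has a completion, in time polynomial in the input size and $1/\delta$. Then the algorithm in Fig. 1 is an FPTEOS for Π. Its output $S$ is optimal for the costs $d_j:=(1-\varepsilon)c_j$ for $j\in S$, and $d_j:=c_j$ for $j\notin S$.*

**Proof.** The set $J$ stays inside $S$ and grows in every iteration, so there are at most $n$ iterations. Whenever the loop condition is tested, $S$ is a δ-approximate completion of $J$, because it costs no more than $\mathrm{COMPLETE}(J)$. We claim that, at all times,
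$$c(S)\le c(X)+\varepsilon\,c(J\setminus X)\quad\text{for every feasible } X \text{ with } J\not\subseteq X. \tag{2.1}$$
Let $k$ be the first element outside $X$ to enter $J$. Just before it entered, $X$ was a completion of $J$, so $c(X\setminus J)\ge c(S\setminus J)/(1+\delta)\ge(1-\delta)\,c(S\setminus J)$. Hence, at that moment,
$$c(S)-c(X)=c(S\setminus J)-c(X\setminus J)\le\delta\,c(S\setminus J)\le\delta n c_k=\varepsilon c_k. \tag{2.2}$$
Afterwards $c(S)$ never increases and $k$ remains in $J\setminus X$, which gives (2.1).

At the end $J=S$. Thus $c(S)\le c(X)+\varepsilon\,c(S\setminus X)$ for every feasible $X$, the case $X\supseteq S$ being immediate from $c\ge0$. Subtracting $\varepsilon\,c(S)$ from both sides yields $d(S)\le d(X)$. □

### 2.1. Maximization

For a maximization problem with $c\ge0$, a completion $T$ is δ-approximate if $c(X\setminus J)\le(1+\delta)\,c(T\setminus J)$ for all completions $X$. The algorithm now accepts $T$ if $c(T)>c(S)$. At every test of the loop condition, each completion $X$ of $J$ satisfies $c(X)-c(S)\le\delta\,c(S\setminus J)$.

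For $X$ not containing the output $S$, we apply this just before the first element outside $X$ enters $J$, as in (2.2). For $X\supseteq S$, we apply it at the last test, where the right-hand side is zero. In both cases the output satisfies $c(X)\le c(S)+\varepsilon\,c(S\setminus X)$. Adding $\varepsilon\,c(S\cap X)$ shows that $S$ is optimal once the values of its elements are multiplied by $1+\varepsilon$.

For the knapsack problem, COMPLETE packs the items of $J$ and runs an FPTAS, such as that of [6], on the remaining items and the remaining capacity.

### 2.2. Comparison with the original proof

The procedure of [9] uses $\delta=\varepsilon/(2n)$. In each round, it updates its best solution with a δ-approximate completion and determines the largest cost $U$ of a free variable. It then fixes all free variables of cost above $U/2$ at their current values, zero or one. The analysis selects the most expensive variable on which a competing solution differs from the output, and uses the order of the rounds to show that the two solutions agree on everything fixed earlier. It then estimates, term by term, the effect of lowering some costs and raising the others.

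Our proof needs no cost classes, no ordering of the fixed variables by cost, no fixing to zero, and no cost increases. The reason is that the error of an FPTAS is small relative to its own solution, so one element of that solution can pay for all of it. No efficiency is lost. The required accuracy is $\varepsilon/n$, and $n$ calls suffice, since a call with $J=N$ can be skipped.

Theorem 4.2 of [9] is worded as a statement about that particular procedure. For completeness, we verify this wording too, essentially as in [9]. We stop the procedure once $U=0$, so it has at most $n$ rounds. Let $X$ be feasible, and let $k$ be the first variable fixed in disagreement with $X$. In that round $c(S)-c(X)\le\delta nU\le\varepsilon c_k$, and $c(S)$ does not increase later. If there is no such $k$, then $X$ differs from the output only in elements of cost zero. Either way, $c(S)\le c(X)+\varepsilon\,c(S\triangle X)$. This says that $S$ is optimal for the costs $(1-\varepsilon)c_j$ on $S$ and $(1+\varepsilon)c_j$ elsewhere.

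## 3. Minimization without fixing variables

We now show that, instead of forcing the elements of $J$ into the solution, it is enough to offer them for free. We call Π *closed under zeroing* if setting some costs of an instance to zero, while keeping its feasible sets, always gives an instance of Π.

**Theorem 3.1.** *Let Π be a combinatorial minimization problem with non-negative costs that is closed under zeroing. If Π has an FPTAS, then it has an FPTEOS.*

**Proof.** In Fig. 1, replace $\mathrm{COMPLETE}(J)$ by a run of the FPTAS with accuracy δ on the instance in which the costs of $J$ are zero. It returns a feasible set $T$ with
$$c(T\setminus J)\le(1+\delta)\,c(X\setminus J)\quad\text{for every feasible } X. \tag{3.1}$$
Discard $T$ if it does not contain $J$.

The proof of Theorem 2.1 applies once we know that $S$ is a δ-approximate completion of $J$ at every test of the loop condition. At the first test, this is (3.1). Assume that it holds at all tests so far. Then (2.1) holds during the current iteration, as its proof refers to those tests only.

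By (3.1), it suffices to show that $c(S\setminus J)\le c(T\setminus J)$ at the end of this iteration. If $J\subseteq T$, the comparison of $S$ with $T$ ensures this. Otherwise, (2.1) with $X=T$ gives
$$c(S)\le c(T)+c(J\setminus T)=c(J)+c(T\setminus J),$$
and we subtract $c(J)$. □

**Corollary 3.2.** *A combinatorial minimization problem with non-negative costs that is closed under zeroing has an FPTAS if and only if it has an FPTEOS.*

**Proof.** One direction is Theorem 3.1. The other was observed in [9]: if $S$ is optimal for an ε-perturbation $d$, then $(1-\varepsilon)c(S)\le d(S)\le d(X)\le(1+\varepsilon)c(X)$ for every feasible $X$. □

An example is the restricted shortest path problem, which asks for a cheapest simple $s$–$t$ path in a digraph subject to a bound on the total transit time. It has an FPTAS [5,7],¹ and hence an FPTEOS.

The hypothesis of [9], in contrast, fails for this problem unless P = NP. Given four distinct vertices $s,u,v,t$ of a digraph, it is NP-complete to decide whether there are vertex-disjoint $s$–$u$ and $v$–$t$ paths [4]. Give all arcs cost zero, add new arcs $(s,u)$, $(u,v)$, and $(v,t)$ of cost one, and choose a time bound that every simple path meets. Let $J$ consist of the new arc $(u,v)$. A δ-approximate completion $T$ of $J$ has $c(T\setminus J)=0$ if and only if the disjoint paths exist.

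¹ A scheme stated for positive integer costs extends to non-negative ones. Scale $c$ to integers, and run the scheme with accuracy $\delta/3$ on the costs $\lceil 3n/\delta\rceil c_j+1$, where $\delta\le 1$. Its output satisfies $c(T)\le(1+\delta/3)(c(X)+\delta/3)$ for every feasible $X$. By integrality, $c(T)\le(1+\delta)c(X)$.

## 4. Concluding remarks

The number $n$ enters (2.2) only as a bound on $|S\setminus J|$. If feasible sets have at most $m$ elements, then accuracy $\varepsilon/m$ and $m+1$ calls of the approximation scheme are enough in both theorems.

Some assumption beyond the existence of an FPTAS is necessary, unless P = NP. Consider vertex cover with unit costs in a graph on $p$ vertices, and add an element of cost $2^p$ that every feasible set must contain. This problem has an FPTAS: any cover will do if $\delta\ge p/2^p$, and otherwise enumeration takes time polynomial in $p/\delta$. However, an ε-optimal set $S$ satisfies $c(S)-c(X)\le\varepsilon\,c(S\triangle X)\le\varepsilon p$ for every feasible $X$, so for $\varepsilon<1/p$ it yields a minimum vertex cover. What the conversion needs is a way to remove an expensive element from the objective function. For minimization problems, either fixing it or making it free serves this purpose.
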